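\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\inI}[1]{#1{\in}\mathcal{I}}
\newcommand{\nI}[1]{#1{\notin}\mathcal{I}}
\newcommand{\Fresh}{\mathsf{Fresh}}
\newcommand{\Msg}{\mathsf{Msg}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Att}{\St_{\mathit{att}}}
\newcommand{\mac}{\mathit{mac}}
\newcommand{\ack}{\mathit{ack}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\gen}[1]{{::}\,#1\,{::}\,}

\begin{document}

\begin{frontmatter}
\title{Exact Transition Subsumption in\\ the Maude-NRL Protocol Analyzer}
\author{Claude}
\date{Autonomous unpublished manuscript}

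\begin{abstract}
The Maude-NRL Protocol Analyzer searches backwards from an attack pattern and discards a state when an earlier one subsumes it. Escobar, Meadows and Meseguer proved that a syntactic form of subsumption preserves reachability. We replace their sufficient condition by a necessary and sufficient one. In a strand model without disequalities, where roles may match on fresh values, we characterize when a finite family of states accounts for every attack on a given state, within prescribed size bounds, in every extension of the protocol. The condition is decidable whenever unification with free constants is. It is $\Pi_2^p$-complete for a fixed free signature, while the version without size bounds is undecidable. The resulting search is complete and keeps no state that breadth-first search would discard by syntactic subsumption, input priority or the learn-only-once checks. For an unreachable attack pattern, it keeps exactly the states needed to preserve the first cheapest attack in every extension. On an example it reduces an infinite search space to at most two states.
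\end{abstract}
\end{frontmatter}

\section{Introduction}

Maude-NPA \cite{EMM06} analyzes cryptographic protocols modulo algebraic properties, with no bound on the number of sessions. It applies the protocol rules in reverse to a symbolic attack pattern. Security is proved when this search ends without meeting an initial state, so the reach of the tool depends on which states it may safely discard.

A central technique for this purpose is the \emph{transition subsumption} of Escobar, Meadows and Meseguer \cite{EMM11}; see also the journal version \cite{EMMS14}. A state $U$ subsumes a state $\St$ if the positive facts and non-initial strands of an instance of $U$ all occur in $\St$. Their main theorem on this relation \cite[Theorem~3]{EMM11} shows that $U$ then reaches an initial state whenever $\St$ does. The condition is only sufficient. It detects that an attack on $\St$ already contains an attack on $U$, but not that it can be \emph{transformed} into one.

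In this paper we determine how far the condition can be weakened. Preserving reachability in a single protocol is not a useful standard, since all the states in the search tree of a secure protocol meet it. Syntactic subsumption has two further properties: it stays valid when roles are added to the protocol, and it does not enlarge attacks. We find the weakest condition with these properties, allowing also several subsuming states and a prescribed change in size. The results are as follows.
\begin{enumerate}
\item The condition amounts to a bounded reachability test for each interleaving of $\St$, in which one \emph{mirror} role stands for every possible environment (Theorem~\ref{thm:main}).
\item The test is decidable if unification with free constants is decidable. It is in $\Pi_2^p$ if that problem is in NP, and it is $\Pi_2^p$-hard already for a free signature (Theorem~\ref{thm:complexity}). Without size bounds the condition is undecidable (Theorem~\ref{thm:undec}).
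\item The test gives a complete search. If the attack pattern is unreachable, its tree is the smallest one that preserves the first cheapest attack of every extension, in the sense of Definition~\ref{def:principal} (Theorem~\ref{thm:tree}). It prunes at least as much as breadth-first search with syntactic subsumption, input priority and the learn-only-once checks, and sometimes infinitely more (Propositions~\ref{prp:compare} and~\ref{prp:example}).
\end{enumerate}
We use the strands of \cite{EMM11}, without the disequality tests added later \cite{YEMM19}. Our roles may have pattern variables of sort $\Fresh$, which the process syntax of \cite{YEMM19} excludes. This matters for the necessity, minimality and undecidability statements, but not for the completeness of the search.

Related techniques have been developed for other tools. Narrowing graphs can be folded along a simulation, usually matching modulo equations \cite{EM07,BEM13}, and folding has been extended to constrained terms \cite{ELO26}. Cyclic proofs in Tamarin \cite{LSCB25} close a branch by recognizing an earlier constraint system in a later one, subject to a progress condition. These works give sufficient conditions, and we know of no earlier exact one for strand states. The ideas we borrow from database theory and heuristic search are credited where they are used.

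Section~\ref{sec:background} fixes notation and Section~\ref{sec:model} gives the execution model. Section~\ref{sec:reduction} develops the new relation and the search based on it. Section~\ref{sec:evaluation} compares the two searches on an example, and Section~\ref{sec:conclusions} discusses the limits of the results.

\section{Background on Term Rewriting}\label{sec:background}

Fix a finite order-sorted signature $\Sigma$ and a set $E$ of equations with a finitary and complete unification algorithm. We write $\mathit{CSU}_E(\Gamma)$ for the set of unifiers it returns on a finite system $\Gamma$. Messages have sort $\Msg$. The sort $\Fresh$ has no operators, subsorts or supersorts. Ground terms may contain \emph{fresh values}, taken from an infinite set of constants of sort $\Fresh$ outside $\Sigma$. We assume that every sort has ground terms and that distinct fresh values are not $E$-equal.

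Constants outside $\Sigma$ are called \emph{free}. In equational proofs they behave as variables. Hence $=_E$ is preserved when they are replaced by terms of their sorts, and $\mathit{CSU}_E(\Gamma)$ also covers the unifiers that contain them. The set $E$ is \emph{regular} if both sides of each equation have the same variables. In that case $E$-equal terms contain the same free constants. We write $\gamma\sigma$ for $\sigma$ followed by $\gamma$.

\section{Maude-NPA's Execution Model}\label{sec:model}

An \emph{event} is an output $m^+$ or an input $m^-$. A \emph{role}
\[
\gen{r_1,\ldots,r_k}[m_1^\pm,\ldots,m_n^\pm]
\]
is a nonempty list of events that \emph{generates} the variables $r_i$ of sort $\Fresh$. Its other variables may have any sort. A \emph{protocol} $\cP$ is a finite set of roles over $\Sigma$, including those of the intruder.

A \emph{strand} $[L\mid L']$ is an instance over $\Sigma$ of a role of $\cP$, divided into a \emph{past} $L$ and a future $L'$. It is \emph{initial} if its past is empty. A \emph{state} consists of a finite multiset of strands, whose generated variables are pairwise distinct, and a finite set of positive facts $\inI{t}$ and negative facts $\nI{t}$. We write $|\St|$ for the number of past events of $\St$. The state is \emph{initial} if $|\St|=0$ and it has no positive facts.

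\begin{example}\label{ex:protocol}
A verifier receives a counter value, issues a challenge, and expects a tag binding the two. Tags start at a secret value $k$ and are incremented by relays. There are disjoint subsorts $\mathsf{Nat}$, $\mathsf{Nonce}$, $\mathsf{Tag}$ of $\Msg$, no equations, and operators
\[
\begin{array}{ll}
0,k:{}\to\mathsf{Nat} & s:\mathsf{Nat}\to\mathsf{Nat}\\
n:\Fresh\to\mathsf{Nonce}\quad & \mac:\mathsf{Nonce}\times\mathsf{Nat}\to\mathsf{Tag}.
\end{array}
\]
With $X$ of sort $\mathsf{Nat}$ and $C$ of sort $\mathsf{Nonce}$, the roles are
\[
\begin{array}{ll}
\text{verifier} & \gen{r}[X^-,\ n(r)^+,\ \mac(n(r),X)^-]\\
\text{origin} & [C^-,\ \mac(C,k)^+]\\
\text{relay} & [C^-,\ \mac(C,X)^-,\ \mac(C,s(X))^+]\\
\text{intruder} & [0^+],\quad [X^-,\ s(X)^+],\quad [s(X)^-,\ X^+].
\end{array}
\]
The attack pattern $\Att$ is a verifier with its bar at the end. It asks whether the intruder can make a verifier accept.
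\end{example}

\subsection{Backwards Reachability Analysis}

A backwards step $\St\leadsto\St'$ undoes one event in one of four ways.
\begin{enumerate}
\item[(1)] Replace $[L,m^-\mid L']$ by $[L\mid m^-,L']$ and add $\inI{m}$.
\item[(2)] Replace $[L,m^+\mid L']$ by $[L\mid m^+,L']$.
\item[(3)] Do the same as in (2), and learn $m$.
\item[(4)] Add $[L\mid m^+,L']$ for a renamed role $[L,m^+,L']$ of $\cP$, and learn $m$.
\end{enumerate}
To \emph{learn} $m$, replace a nonempty set $K$ of positive facts by $\nI{m}$ and apply some $\sigma\in\mathit{CSU}_E(\{m=t\mid(\inI{t})\in K\})$ to the state. Unifiers that identify two generated variables are rejected. These are the rules of \cite[Section~4.3]{EMM11}; the set $K$ makes explicit the idempotence of the intruder's knowledge assumed there. A state is \emph{reachable} if some sequence of steps leads from it to an initial state.

\subsection{Runs and Extensions}

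An \emph{extension} $\cQ$ of $\cP$ adds finitely many \emph{foreign} roles and finitely many free constants of sorts other than $\Fresh$, which these roles may use. States and backwards steps always refer to $\cP$.

\begin{definition}[Run]
A \emph{session} of $\cQ$ is given by a role of $\cQ$, a ground substitution for its variables, and a nonempty prefix of the resulting list of events. A \emph{run} $R$ of $\St$ in $\cQ$ consists of a ground substitution $\gamma$ for the variables of $\St$, finitely many sessions, and an interleaving of these sessions with the pasts of $\gamma(\St)$, such that:
\begin{enumerate}
\item[(R1)] the generated variables of the strands and sessions receive pairwise distinct values;
\item[(R2)] the message of every input has been \emph{sent} earlier, that is, it is $E$-equal to the message of an earlier output;
\item[(R3)] $\gamma(t)$ is sent for every fact $\inI{t}$ of $\St$.
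\end{enumerate}
The run is \emph{faithful} if $\gamma(t)$ is not sent for any fact $\nI{t}$ of $\St$.
\end{definition}

Let $|R|$ be the number of events of $R$ outside foreign sessions. For an integer $d$, we write $R'\le_d R$ if $|R'|\le|R|+d$ and each foreign role has at most as many sessions in $R'$ as in $R$.

We also use a numerical measure. A \emph{charged} extension assigns a positive integer charge to each foreign role. The cost of a run $R$ is $|R|$ plus the charges of its foreign sessions, and $\cost_\cQ(\St)$ is the least cost of a run of $\St$ in $\cQ$. Throughout, $\min\emptyset=\infty$.

The next lemma is a version of the known correspondence between the forwards and backwards semantics \cite{EMMS14f}. We prove it because we need the event counts.

\begin{lemma}\label{lem:lift}
\leavevmode
\begin{enumerate}
\item[(a)] If $\St\leadsto\St'$, then appending the undone event to a run of $\St'$ in $\cQ$ gives a run of $\St$ in $\cQ$.
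\item[(b)] If $\St$ is not initial and $\cost_\cP(\St)<\infty$, there is a step $\St\leadsto\St'$ with $\cost_\cP(\St')=\cost_\cP(\St)-1$.
\end{enumerate}
Hence $\cost_\cP(\St)$ is the least number of steps from $\St$ to an initial state.
\end{lemma}

\begin{proof}
(a) Let $\gamma'$ be the substitution of the run, extended arbitrarily to other variables, and let $\sigma$ be the unifier of the step, or the identity if there is none. Use $\gamma'\sigma$ for $\St$. In a step (1), the appended input has been sent by (R3). In a step (3) or (4), the appended output satisfies the facts in $K$. In a step (4), this output and the past of the new strand form a session. Condition (R1) holds because $\sigma$ keeps generated variables distinct.

(b) Take a shortest run of $\St$. It is nonempty, so it has a last event $e$. If $e$ is an output, let $K$ be the set of positive facts that it satisfies. If $e$ belongs to a strand of $\St$, use step (1) for an input, step (2) for an output with $K=\emptyset$, and step (3) otherwise. If $e$ belongs to a session, it is an output with $K\ne\emptyset$, since otherwise it could be deleted; use step (4).

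For steps (3) and (4), the substitutions of the run solve the unification problem, so they factor modulo $E$ through one of its computed unifiers. By (R1), this unifier is not rejected. In every case, deleting $e$ leaves a run of $\St'$. Together with (a), this proves (b).

The last claim follows because a state is initial exactly when it has an empty run.
\end{proof}

Repeated use of part (a) will be called \emph{lifting} a run.

\section{State Space Reduction by Exact Subsumption}\label{sec:reduction}

We first recall syntactic subsumption and show what it misses. We then define the new relation, prove that it is exact, study its decision problem, and use it to prune the search.

\subsection{Transition Subsumption}

\begin{definition}[Syntactic Subsumption \cite{EMM11}]
For non-initial states, $U\blacktriangleright\St$ holds if there is a substitution $\theta$ such that, modulo $E$, every positive fact of $\theta(U)$ is in $\St$ and the non-initial strands of $\theta(U)$ form a submultiset of the strands of $\St$, with the same bars and generated variables. No variable generated by an initial strand of $U$ may occur in a past event or positive fact of $U$.
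\end{definition}

The last requirement is not part of the definition in \cite{EMM11}, where premature uses of fresh variables are handled by separate consistency checks. Some such requirement is needed. Otherwise the unreachable state $\gen{r}[\nil\mid n(r)^+]\ \&\ \inI{n(r)}$ of a one-role protocol would subsume the reachable state obtained by moving its bar to the end.

\begin{lemma}\label{lem:syntactic}
If $U\blacktriangleright\St$ and $R$ is a run of $\St$ in an extension $\cQ$, then $U$ has a run $R'\le_0R$ in $\cQ$.
\end{lemma}

\begin{proof}
Keep the events of $R$. Use the substitution $\gamma\theta$, except that the variables generated by initial strands of $U$ receive distinct unused values. Regard the unmatched non-initial strands of $\St$ as sessions of $\cP$.
\end{proof}

Thus $\blacktriangleright$ never changes the events of an attack. The following example shows why one may want to change them.

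\begin{example}\label{ex:motivation}
In Example~\ref{ex:protocol}, two steps lead from $\Att$ to the state
\[
\begin{array}{l}
\gen{r}[s(X)^-,\ n(r)^+\mid\mac(n(r),s(X))^-]\ \&\\[.5ex]
[n(r)^-,\ \mac(n(r),X)^-\mid\mac(n(r),s(X))^+]\ \&\ \nI{\mac(n(r),s(X))}.
\end{array}
\eqno(\dagger)
\]
Neither ancestor subsumes $(\dagger)$ syntactically. Yet an intruder who knows $s(X)$ could decrement it and give $X$ to the verifier, making the relay unnecessary. This shortens the attack, however $s(X)$ and the tag were obtained.
\end{example}

\subsection{Mirror Roles}

To recognize such transformations, we replace the unknown part of an attack by a role that does just what the state requires of it. Freezing variables to obtain a canonical test comes from query containment \cite{CM77,Sagiv87}, and testing a process against a complementary one comes from \cite{DH84}. The additional difficulty here is that the state and its environment both generate fresh values and pass them to each other.

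\begin{definition}[Schedule and Mirror]
A \emph{schedule} $\pi$ of a non-initial state $\St$ is an interleaving of its pasts, followed by an input $t^-$ for each fact $\inI{t}$, in a fixed order. Let $G$ be the set of variables of $\pi$ generated by strands of $\St$, and $Z$ the set of its other variables of sort $\Fresh$. For each variable $X$ of $\St$ not of sort $\Fresh$, take a new free constant $c_X$ of the same sort.

The \emph{mirror} $M_\pi$ is the role obtained from $\pi$ by exchanging inputs and outputs and replacing each such $X$ by $c_X$. It generates the variables in $Z$. We write $\cP_\pi$ for the extension of $\cP$ by these constants and the foreign role $M_\pi$.
\end{definition}

Every run of $\St$ orders the past events of $\St$, and so determines a schedule. Conversely, each schedule $\pi$ gives a \emph{canonical run} $C_\pi$ of $\St$ in $\cP_\pi$. Send each $X$ to $c_X$ and the variables of sort $\Fresh$ to distinct values. Execute the whole mirror with the same values, and put each past event of $\St$ next to its mirror image, the output first. This run has one foreign session, and $|C_\pi|=|\St|$.

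\begin{definition}[Exact Subsumption]
Let $\St$ be non-initial, and let $\cF$ be a finite set of pairs $(U,d)$ of a state and an integer \emph{allowance}. We write $\cF\succeq\St$ if, for every schedule $\pi$ of $\St$, there are $(U,d)\in\cF$ and a run $T$ of $U$ in $\cP_\pi$ with at most one session of $M_\pi$ and with $|T|\le|\St|+d$.
\end{definition}

\begin{example}\label{ex:mirror}
The state $(\dagger)$ has four past events. Its mirrors are the interleavings of $[s(c)^+,n(r)^-]$ with $[n(r)^+,\mac(n(r),c)^+]$, where $c=c_X$. Execute any of them with $r\mapsto\nu$. Immediately after $s(c)^+$, insert the intruder events $s(c)^-,c^+$ and the verifier events $c^-,n(\nu)^+$. At the end, let the verifier receive $\mac(n(\nu),c)$. This is a run $T$ of $\Att$ with $|T|=5$. Therefore $\{(\Att,1)\}\succeq(\dagger)$.
\end{example}

The key lemma says that a mirror can be replaced by any actual environment with the same schedule.

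\begin{lemma}[Splicing]\label{lem:splice}
Let $R$ be a run of a non-initial state $\St$ in $\cQ$, with schedule $\pi$. Let $T$ be a run of $U$ in $\cP_\pi$ with at most one session of $M_\pi$. Then $U$ has a run $R'$ in $\cQ$ with $R'\le_{|T|-|\St|}R$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the substitution of $R$, and $\mu$ that of the mirror session if there is one. After renaming, $R$ and $T$ use disjoint sets of fresh values, and the constants $c_X$ are not in $\cQ$.

\emph{Identifying values.} Consider the graph on fresh values with arcs
\[
\gamma(r)\to\mu(r)\quad(r\in G),\qquad\mu(z)\to\gamma(z)\quad(z\in Z),
\]
and with no arcs if $T$ has no mirror session. By (R1) for the two runs, each value has at most one outgoing arc. Call a value \emph{protected} if it is generated by a session of $R$, by a strand of $U$ in $T$, or by a session of $T$ other than the mirror. Again by (R1), these values are pairwise distinct and have no outgoing arcs.

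A weakly connected component with $v$ vertices has at least $v-1$ arcs, so at most one of its vertices has no outgoing arc. Let $\phi$ send each value to a fixed representative of its component. Then $\phi$ is injective on protected values. Extend it to terms by setting $\phi(c_X)=\phi(\gamma(X))$. The map $\phi$ preserves $=_E$ and sends instances of roles of $\cQ$ to instances of the same roles. If there is a mirror session, then $\phi\gamma$ and $\phi\mu$ agree on $G\cup Z$.

\emph{Merging events.} Append to $R$ the inputs of $\gamma(\pi)$ that stand for positive facts. By (R3), condition (R2) still holds. Write the two sequences as
\[
R_0\,e_1\,R_1\cdots e_n\,R_n\qquad\text{and}\qquad T_0\,\bar e_1\,T_1\cdots\bar e_k\,T_k,
\]
where $e_1\cdots e_n=\gamma(\pi)$, the events $\bar e_i$ form the mirror session, and $0\le k\le n$. For $i\le k$, the events $e_i$ and $\bar e_i$ have opposite signs, and $\phi$ maps their messages to the same term $u_i$. Define
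\[
R'=\phi(R_0T_0)\ \phi(R_1T_1)\cdots\phi(R_kT_k),
\]
and call $\phi(R_jT_j)$ block $j$.

We claim that $u_i$ is sent in a block with index less than $i$, and argue by induction on $i$. One of $e_i,\bar e_i$ is an input, so an earlier output of its own sequence sends its message. If this output lies in $R_j$ or $T_j$, then $j<i$ and the claim holds. Otherwise it is $e_j$ or $\bar e_j$ with $j<i$. Then $u_i=_Eu_j$, and the induction hypothesis applies.

\emph{Checking the run.} The sequence $R'$ interleaves the images of the pasts of $U$, of the sessions of $T$ other than the mirror, and of prefixes of the sessions of $R$. Empty prefixes are dropped. Condition (R1) holds because $\phi$ is injective on protected values.

An input in $R_j$ or $T_j$ was matched by an earlier output of its own sequence. Either the image of this output precedes it in $R'$, or the output is $e_i$ or $\bar e_i$ with $i\le j$, and the claim supplies a replacement. This proves (R2). The same argument for the positive facts of $U$ proves (R3). Finally, $|R'|\le|R|-|\St|+|T|$, and all foreign sessions of $R'$ come from distinct sessions of $R$.
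\end{proof}

We can now prove the main theorem.

\begin{theorem}[Exactness]\label{thm:main}
Let $\St$ be a non-initial state of a protocol $\cP$, and $\cF$ a finite set of states with allowances. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cF\succeq\St$.
\item[(ii)] For every extension $\cQ$ and every run $R$ of $\St$ in $\cQ$, there are $(U,d)\in\cF$ and a run $R'\le_dR$ of $U$ in $\cQ$.
\end{enumerate}
They imply the following condition, and are equivalent to it if no state in $\cF$ is reachable.
\begin{enumerate}
\item[(iii)] For every charged extension $\cQ$,
\[
\min_{(U,d)\in\cF}\bigl(\cost_\cQ(U)-d\bigr)\ \le\ \cost_\cQ(\St).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and let $\pi$ be the schedule of $R$. Take $(U,d)$ and $T$ for $\pi$. Since $|T|-|\St|\le d$, Lemma~\ref{lem:splice} gives (ii). Conversely, (ii) applied to the canonical runs is (i). Applying (ii) to a cheapest run, when there is one, gives (iii).

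Now assume (iii), with no state in $\cF$ reachable, and fix $\pi$. Give $M_\pi$ a positive charge $w$ greater than $|\St|+d$ for every allowance $d$ in $\cF$. The canonical run costs $|\St|+w$. Hence some $(U,d)\in\cF$ has a run $T$ in $\cP_\pi$, with $j$ mirror sessions, such that
\[
|T|+jw\ \le\ |\St|+d+w\ <\ 2w.
\]
If $j=0$, replacing the constants $c_X$ by ground terms gives a run of $U$ in $\cP$, so $U$ is reachable by Lemma~\ref{lem:lift}. Therefore $j=1$ and $|T|\le|\St|+d$.
\end{proof}

Taking $\cQ=\cP$ and using Lemmas~\ref{lem:lift} and~\ref{lem:syntactic}, we obtain the preservation of reachability in \cite[Theorem~3]{EMM11} under a weaker hypothesis.

\begin{corollary}
If $\cF\succeq\St$ and $\St$ reaches an initial state in $n$ steps, then for some $(U,d)\in\cF$ the state $U$ reaches one in at most $n+d$ steps. Moreover, $U\blacktriangleright\St$ implies $\{(U,0)\}\succeq\St$.
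\end{corollary}

The theorem in \cite{EMM11} also compares the two initial states by inclusion. We count events instead, since the transformed attack need not be contained in the original.

\subsubsection{Unguessable Fresh Values}

Some mirrors send a fresh value that they have neither generated nor received. For regular theories, such roles can be excluded without losing exactness.

Call a role \emph{originating} if no generated variable occurs first in an input, and every other variable that occurs first in an output has a sort whose ground terms contain no fresh values. Call a schedule \emph{causal} if each variable in $G$ occurs first in an output and each variable in $Z$ occurs first in an input.

\begin{proposition}\label{prp:causal}
Let $E$ be regular and let the roles of $\cP$ be originating. In an extension by originating roles, every run of a non-initial state has a causal schedule. Theorem~\ref{thm:main} remains true when restricted to such extensions and to causal schedules.
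\end{proposition}

\begin{proof}
Suppose that an output of a strand contains a variable of sort $\Fresh$ that the strand does not generate. This occurrence comes from instantiating a non-generated variable of the role, so an earlier input of the strand contains it too. This proves the condition on $Z$.

For $r\in G$, consider the first event of the run containing $\gamma(r)$. It exists and is an output, by regularity, (R2) and (R3). The value cannot come from a non-generated variable of that event's role, since an earlier input would then contain it. By (R1), the event belongs to the strand generating $r$ and contains $r$ itself. This proves the condition on $G$.

The mirror of a causal schedule is originating. The proof of Theorem~\ref{thm:main} therefore stays within the restricted class.
\end{proof}

Under these hypotheses, a state has no causal schedule if a positive fact or past input contains a variable that its generating strand has not yet sent. Thus the restricted test includes the checks on fresh variables in \cite[Section~4.5]{EMM11}. Below, $\succeq$ always denotes the unrestricted relation.

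\subsection{Deciding Subsumption}

Reachability is undecidable, and condition (ii) ranges over all extensions and all their runs. Nevertheless, Theorem~\ref{thm:main} reduces it to finitely many unification problems.

\begin{theorem}[Complexity]\label{thm:complexity}
Fix $(\Sigma,E)$. Consider the problem of deciding $\cF\succeq\St$, given $\cP$, $\St$ and $\cF$, with allowances in unary.
\begin{enumerate}
\item[(a)] It is decidable if $E$-unifiability of finite systems with free constants is decidable, and it is in $\Pi_2^p$ if that problem is in NP.
\item[(b)] For a fixed signature with $E=\emptyset$, it is $\Pi_2^p$-complete. Hardness holds for a fixed one-role protocol and $\cF=\{(U,0)\}$ with $U$ unreachable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For each schedule $\pi$, guess $(U,d)\in\cF$, prefixes of roles of $\cP$, and at most one prefix of $M_\pi$, all renamed apart and within the bound $|T|\le|\St|+d$. Guess their interleaving with the pasts of $U$. Guess also an earlier output for each input, and an output for each positive fact of $U$.

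Replace the generated variables by distinct fresh values. The particular choice is immaterial, since permuting fresh values preserves runs. The guesses describe a run exactly when the equations between the paired messages are unifiable, because any unifier can be made ground. Schedules and guesses have polynomial size, which proves both claims.

(b) Use operators $0,s,v,\ack,\mathit{cl}$ on the sort $\Msg$, writing numbers as numerals. The only role is $[v(I,X)^-,\ack(I)^+]$. Membership follows from (a). For hardness, we reduce from the $\Pi_2^p$-complete problem \cite{Wrathall76} of deciding the truth of
\[
\forall x_1\cdots x_n\ \exists y_1\cdots y_m\ \textstyle\bigwedge_jK_j,
\]
where each $K_j$ is a clause with three literals, on variables $z_{j1},z_{j2},z_{j3}$ among the $x$'s and $y$'s.

The state $\St$ has a strand $[v(i,b)^-,\ack(i)^+\mid\nil]$ for each $1\le i\le n$ and $b\in\{0,1\}$. It has a positive fact $\mathit{cl}(j,b_1,b_2,b_3)$ for each triple of bits satisfying $K_j$. The state $U$ has two copies of $[v(i,x_i)^-,\ack(i)^+\mid\nil]$ for each $i$, and the positive facts $\mathit{cl}(j,z_{j1},z_{j2},z_{j3})$. No role of $\cP$ sends a term headed by $v$, so $U$ is unreachable. Since $|U|=|\St|=4n$, a run witnessing $\{(U,0)\}\succeq\St$ has no session other than the mirror.

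Suppose the formula is true, and let $\pi$ be a schedule. Let $v(i,b_i)$ be the first of $v(i,0),v(i,1)$ in $\pi$. Set $x_i=b_i$ and choose satisfying values for the $y$'s. Execute the whole mirror, inserting both strands of $U$ with index $i$ just after $v(i,b_i)^+$. Both inputs $\ack(i)^-$ of the mirror come later, and the mirror sends all the facts of $U$. This is the required run.

Conversely, suppose $\{(U,0)\}\succeq\St$, and fix bits $b_i$. Choose a schedule in which, for every $i$, the strand for $(i,b_i)$ finishes before the strand for $(i,1-b_i)$ starts. Let $\delta$ be the substitution of a witnessing run. The first output of $\ack(i)$ follows an input of $v(i,\delta(x_i))$. The mirror sent this message before receiving any $\ack(i)$, so $\delta(x_i)=b_i$. Only the mirror sends terms headed by $\mathit{cl}$. By (R3), $\delta$ satisfies every clause.
\end{proof}

In this construction $U\blacktriangleright\St$ fails whenever $n\ge1$, since $\St$ has no repeated strand. So the new relation is strictly larger even for a single state and allowance zero.

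The size bounds cannot simply be omitted. Without them, an environment can be reused indefinitely, each time with new fresh values. The next proof adapts the idea, known for existential rules \cite{BLMS11}, of packing many dependencies into one.

\begin{theorem}[Undecidability]\label{thm:undec}
Given a signature with $E=\emptyset$, a protocol of two roles without inputs, and states $U$ and $\St$, it is undecidable whether $U$ has a run in every extension in which $\St$ has one.
\end{theorem}

\begin{proof}
A \emph{dependency} is a sentence $\forall\bar x\,(B(\bar x)\to\exists\bar z\,H(\bar x,\bar z))$. Here $B$ and $H$ are nonempty conjunctions of relational atoms over variables, all of $\bar x$ occurs in $B$, and all of $\bar z$ occurs in $H$. It is undecidable whether dependencies $\tau_1,\ldots,\tau_m$ imply a dependency $\tau_0$ \cite{BV81}. A \emph{chase step} adds $H_i(\bar a,\bar b)$, with new elements $\bar b$, to a set of atoms containing $B_i(\bar a)$, where $i\ge1$. The implication holds exactly when finitely many chase steps lead from $B_0(\bar x_0)$ to a set containing $H_0(\bar x_0,\bar a)$ for some $\bar a$ \cite{BV84}.

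Rename the dependencies apart and give their variables the sort $\Fresh$. Turn each relation symbol of arity $q$ into an operator $\Fresh^{q+1}\to\Msg$, whose extra argument we call the \emph{label}. Write $B[w]$ for the list of atoms of $B$ with label $w$. The two roles are
\begin{align*}
\rho_0&=\gen{w_0,\bar x_0}[\,B_0[w_0]^+\,],\\
\rho&=\gen{w_1,\bar x_1,\ldots,w_m,\bar x_m}[\,B_1[w_1]^+,\ldots,B_m[w_m]^+\,].
\end{align*}
The state $U$ consists of $\rho_0$, with its bar at the end, and the positive facts $H_0[w_0]$. The state $\St$ consists likewise of $\rho$ and all $H_i[w_i]$ with $i\ge1$.

Suppose the implication holds, and let $R$ be a run of $\St$ in $\cQ$ with substitution $\gamma$. We follow the chase, building a sequence of events and a map $h$ from its elements to fresh values. The invariant is that the image of each atom obtained so far has been sent with a fixed label $\omega$. Begin with the strand of $U$, where $w_0,\bar x_0$ receive distinct values $\omega,h(\bar x_0)$. Add a complete session of $\rho$ whose substitution $\delta$ uses new distinct values.

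For a chase step on $B_i(\bar a)$, define a map $\psi$ on the fresh values of $R$. It sends $\gamma(w_i),\gamma(\bar x_i)$ to $\omega,h(\bar a)$, and sends $\gamma(y)$ to $\delta(y)$ for the other variables $y$ of $\rho$. It sends all remaining values injectively to unused ones. By (R1), this is well defined, and the values generated by sessions of $R$ become new distinct values. The images of the outputs of the strand of $\St$ have already been sent. We may therefore append the images of the session events of $R$, in order. Now $\psi\gamma(H_i[w_i])$ has been sent, and we put $h(\bar b)=\psi\gamma(\bar z_i)$. At the end of the chase we have a run of $U$.

Conversely, suppose $U$ has a run wherever $\St$ has one. Then it has a run in $\cP_\pi$, for the only schedule $\pi$ of $\St$. Let $\delta$ be its substitution and $\omega=\delta(w_0)$. Take a model of $\tau_1,\ldots,\tau_m$ and a tuple satisfying $B_0$ in it, and interpret the distinct values $\delta(\bar x_0)$ by this tuple. We extend the interpretation along the run so that each atom sent with label $\omega$ is interpreted and true.

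Sessions of $\rho_0$ and $\rho$ use other labels, by (R1). When a mirror session makes its first output, it has already received its instances of all the $B_i$. For each one with label $\omega$, that instance is true, so $\tau_i$ provides witnesses for $\bar z_i$. The values that this session generates for $\bar z_i$ are still uninterpreted, by (R1), and we interpret them by these witnesses. This maintains the invariant. By (R3), the chosen tuple satisfies $\exists\bar z_0\,H_0$. Hence the implication holds.
\end{proof}

\subsection{The Reduced Search Tree}

Fix a non-initial attack pattern $\Att$ without negative facts, and consider its full tree of backwards steps. Order the children of each node so that steps (1) come first and steps (2) come next. Let $g(N)$ be the depth of a node $N$.

Discarding states in favor of one another can lose all attacks. To prevent this, we preserve the first among the cheapest solutions, a principle used for move pruning in heuristic search \cite{TK93,HB14}.

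\begin{definition}[Reduced Tree]
The set $\cF_N$ of \emph{rivals} of a node $N$ consists of $(\Att,g(N)-1)$ and of the pairs $(U,g(N)-g(U))$, where $U$ is an earlier sibling of $N$ or of an ancestor of $N$. The node $N$ is \emph{superfluous} if it is not initial and $\cF_N\succeq N$. The \emph{reduced tree} is obtained by deleting all superfluous nodes and their descendants.
\end{definition}

When unification with free constants is decidable, Theorem~\ref{thm:complexity} lets us construct this tree level by level. To describe it, we ask which nodes an extension would need.

\begin{definition}[Principal Path]\label{def:principal}
A node $N$ is \emph{tight} in a charged extension $\cQ$ if $g(N)+\cost_\cQ(N)=\cost_\cQ(\Att)<\infty$. The \emph{principal path} of $\cQ$ is empty if the root is not tight. Otherwise it starts at the root and moves to the first tight child for as long as there is one.
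\end{definition}

By Lemma~\ref{lem:lift}, a nonempty principal path of $\cP$ itself ends in an initial state. It is the attack that unpruned breadth-first search reports first. For other extensions, one may think of it as the beginning of the first cheapest attack when foreign roles are tried last.

\begin{theorem}[Completeness and Minimality]\label{thm:tree}
The reduced tree contains the principal path of every charged extension. In particular, if $\Att$ is reachable, it contains a shortest path to an initial state. If $\Att$ is unreachable, the reduced tree is exactly the union of these principal paths.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lift}(a), $g+\cost_\cQ$ never decreases along a branch. So it is always at least $\cost_\cQ(\Att)$, and the ancestors of a tight node are tight. Hence $N$ is on the principal path exactly when $N$ is tight and no earlier sibling of it or of an ancestor is tight. This is equivalent to
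\begin{equation}\label{eq:principal}
\cost_\cQ(N)<\cost_\cQ(U)-d\quad\text{for all }(U,d)\in\cF_N.\tag{$*$}
\end{equation}
Indeed, the inequality for the root says that $N$ is tight, and the other inequalities then say that these siblings are not.

Condition \eqref{eq:principal} is the failure, in $\cQ$, of Theorem~\ref{thm:main}(iii) for $\cF_N$ and $N$. Thus no node of a principal path is superfluous. If $\Att$ is unreachable, so is every node of its tree, and (iii) is equivalent to (i). Every node that is not superfluous then satisfies \eqref{eq:principal} for some $\cQ$.
\end{proof}

\subsubsection{Interaction with Other Reductions}

Three reductions of \cite[Sections~4.4--4.6]{EMM11} are special cases of the new one. We first show that it accounts for the rule that the intruder learns a term only once.

Call a run $R$ of $N$ \emph{beaten} if some $(U,d)\in\cF_N$ has a run $R'\le_dR$ in the same extension. By Theorem~\ref{thm:main}, a non-initial node is superfluous exactly when all its runs, in all extensions, are beaten.

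\begin{lemma}\label{lem:faithful}
Every run $R$ of a node $N$ that is not faithful is beaten.
\end{lemma}

\begin{proof}
Suppose $R$ sends $\gamma(t)$ for a fact $\nI{t}$ of $N$. This fact comes from a step $A\leadsto A'$ of type (3) or (4) on the path to $N$. Lift $R$ to $A$. The resulting run ends with an output of $\gamma(t)$, which has already been sent. Delete this output, leaving $g(N)-g(A')$ more events than in $R$.

For a step (4), we still have a run of $A$. Lifting it to the root gives a run with $g(N)-1$ more events than $R$. For a step (3), we have a run of the child of $A$ that undoes the same event by step (2). This child is an earlier sibling of $A'$. In both cases $R$ is beaten.
\end{proof}

\begin{proposition}\label{prp:compare}
A non-initial node $N$ is superfluous in each of these cases:
\begin{enumerate}
\item[(a)] $U\blacktriangleright N$ for a node $U$ preceding $N$ in breadth-first order;
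\item[(b)] a step (1) applies to the parent of $N$, and $N$ is not its first child;
\item[(c)] $N$ contains $\nI{t}$ and, modulo $E$, also $\inI{t}$ or a past input $t^-$.
\end{enumerate}
Moreover, the search remains complete if we also discard any nodes that have no faithful run in $\cP$.
\end{proposition}

\begin{proof}
Let $R$ be a run of $N$ in an extension. We show that it is beaten.

(a) Lemma~\ref{lem:syntactic} gives a run $R'\le_0R$ of $U$. If $g(U)<g(N)$, lift it to the root, adding at most $g(N)-1$ events. Otherwise $g(U)=g(N)$, and $U$ lies in the subtree of an earlier sibling $V$ of $N$ or of an ancestor. Lifting $R'$ to $V$ adds $g(N)-g(V)$ events.

(b) The first child undoes an input. Lift $R$ to the parent and delete that input. By (R2), this leaves a run $R'\le_0R$ of the first child.

(c) By (R2) and (R3), $R$ is not faithful, so Lemma~\ref{lem:faithful} applies.

For the last claim, take a node on the principal path of $\cP$. By \eqref{eq:principal}, a cheapest run of it is not beaten. That run is faithful by Lemma~\ref{lem:faithful}, so the whole path survives.
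\end{proof}

The last claim allows the reduction to be combined with any sound test for unreachability that takes the negative facts as assumptions. This is how grammars are used in Maude-NPA \cite{EMM06}.

\section{Evaluation on an Example}\label{sec:evaluation}

We compare the two searches on Example~\ref{ex:protocol}. Both are given the same filter, which discards a state if one of its positive facts or past inputs
\begin{enumerate}
\item[(F1)] contains a variable that its generating strand has not yet sent, or
\item[(F2)] has no instance that is sent in any run in $\cP$.
\end{enumerate}
Such states have no runs in $\cP$; for (F1) this follows from Proposition~\ref{prp:causal} and the remark after it. Condition (F2) acts as a perfect oracle for individual messages. The numbers sent in runs are exactly the terms $s^j(0)$, so it rejects every $s^j(k)$.

\begin{proposition}\label{prp:example}
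With this filter, breadth-first search using syntactic subsumption, input priority and the learn-only-once checks of Proposition~\ref{prp:compare}(c) keeps infinitely many states. The reduced tree with the same filter has at most two nodes and proves $\Att$ unreachable.
\end{proposition}

\begin{proof}
Write $V_j=\gen{r}[s^j(X)^-,n(r)^+\mid\mac(n(r),s^j(X))^-]$. We show that the first search keeps exactly one branch,
\[
\Att\leadsto\St_0^0\leadsto\St_1^2\leadsto\St_1^1\leadsto\St_1^0\leadsto\St_2^2\leadsto\cdots.
\]
Here $V_j$ is the only non-initial strand of $\St_j^0$, whose positive facts are $\mac(n(r),X)$ and, if $j\ge1$, also $n(r)$.

The only child of $\Att$ is $\St_0^0$. In $\St_j^0$, undoing $n(r)^+$ triggers (F1). A new verifier cannot supply $n(r)$, since this would identify two generated variables. An origin supplying the tag sets $X=k$ and triggers (F2). The only remaining step introduces a relay. After renaming, it gives the state $\St_{j+1}^2$, with $V_{j+1}$ and a relay whose past is $n(r)^-,\mac(n(r),X)^-$. Input priority undoes these two events, giving $\St_{j+1}^1$ and $\St_{j+1}^0$.

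The filter accepts these states, since $n(r)$, $s^j(X)$ and $\mac(n(r),X)$ each have instances that can be sent. Their negative facts have the form $\mac(n(r),s^i(X))$ with $i\ge1$, so the learn-only-once checks do not apply.

The root subsumes none of them, because of the position of its bar. Each $\St_j^i$ has just one tag among its past inputs and positive facts, namely $\mac(n(r),X)$. A subsumption between two such states must therefore map $X$ to $X$. Comparing verifiers shows that their lower indices are equal. But then the earlier state has a non-initial relay whose bar position does not occur in the later one. So the whole branch is kept.

For the second search, $\St_1^2$ is the state $(\dagger)$, at depth two. Its rivals include $(\Att,1)$, so it is superfluous by Example~\ref{ex:mirror}. At most $\Att$ and $\St_0^0$ remain, and neither is initial. By Proposition~\ref{prp:compare}, $\Att$ is unreachable.
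\end{proof}

\section{Concluding Remarks}\label{sec:conclusions}

Mirror roles give an exact form of transition subsumption. A subsumption that is valid in all extensions and respects the size bounds of Theorem~\ref{thm:main}(ii) is always detected by the mirror test, and without size bounds the question is undecidable. For an unreachable attack pattern and a fixed order of steps, no tree that retains all principal paths can omit a node of the reduced tree.

This minimality does not cover techniques that rely on the protocol having no further roles, such as grammars or the expansion of a single selected goal. We have also not treated the super-lazy intruder, which changes the transition system. Finally, our comparisons count states and not running time. The test is itself a bounded search, and it has not been implemented. An implementation may apply it selectively or abandon it after a time limit, since keeping extra nodes does not affect completeness.

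\end{document}
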